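# Matrix Formulas for Retractions and Constraint Dissolving Mappings Need Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization packages describe a matrix manifold by a few formulas that hold for every matrix size: a retraction, a vector transport and a Riemannian gradient, or else a constraint dissolving mapping. We prove that there are manifolds for which none of these formulas exists. Our model of a formula allows any number of matrix products, inverses, factorizations, Sylvester solves and standard matrix functions. It counts only the scalars, such as traces or entries, that are read out of matrices. It requires each step to be analytic at the point in question, and it excludes multiplication by arbitrary fixed matrices, such as permutations.

We exhibit a compact manifold, defined by two equations in $N\times N$ blocks, on which the constraint Jacobian has singular values in $[1/4,4]$. At explicit points of this manifold, every exact constraint dissolving mapping, retraction and vector transport needs $\Omega(N^2)$ read-outs, and so does the Riemannian gradient for every metric. The generic mapping of the CDOpt package attains this order. On a second manifold, seven matrix products dissolve the constraints, while the Riemannian gradient for the Euclidean metric and every second-order retraction need $\Omega(N^2)$ read-outs. In the same model we also obtain a lower bound for three-term linear matrix equations and an undecidability result.

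## 1 Introduction

### 1.1 Problem formulation

This paper concerns the problem

$$\min_Z\ f(Z)\qquad\text{s.t.}\quad Z\in\mathcal M:=\{Z:\ c(Z)=0\}, \tag{OCP}$$

in which the variable $Z$ consists of a fixed number of real $N\times N$ blocks. We write $J_c$ for the transposed Jacobian of $c$. Except in Corollary 2, the constraints are of the following kind.

**Assumption 1.**

1. The mapping $c$ is a list of matrix polynomials in the blocks and their transposes, and the list does not depend on $N$. A symmetric equation is counted as taking values in the symmetric matrices.
2. The linear independence constraint qualification (LICQ) holds on $\mathcal M$.

A smooth mapping $\mathcal A$ is a *constraint dissolving mapping* if

$$\mathcal A(Z)=Z\quad\text{and}\quad D(c\circ\mathcal A)(Z)=0\qquad\text{for all }Z\in\mathcal M. \tag{1}$$

Xiao, Liu and Toh [18] showed that, for large $\beta$, the function $f\circ\mathcal A+\frac\beta2\|c\|^2$ is a smooth exact penalty for OCP near $\mathcal M$.

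### 1.2 Existing approaches

Riemannian methods for OCP need a retraction, a Riemannian gradient and often a vector transport [2]. On the classical manifolds, these take a few calls to a dense linear algebra library [7]. General constructions are available too, but they are implicit: one has to solve a nonlinear system [3] or invert an operator on a space of matrices [13].

The CDOpt package of Xiao, Hu, Liu and Toh [17] was motivated by the difficulty of finding such formulas for a new manifold. It needs only a mapping $\mathcal A$. On its predefined manifolds, $\mathcal A$ is a short expression, such as

$$\hat X:=\tfrac12X(3I-X^\top X) \tag{2}$$

on the Stiefel manifold. For a constraint supplied by the user, it falls back on

$$\mathcal A_c(Z)=Z-J_c(Z)\big(J_c(Z)^\top J_c(Z)+\sigma\|c(Z)\|^2I\big)^\dagger c(Z). \tag{3}$$

This involves a linear system with $\Theta(N^2)$ unknowns, and the experiments in [17, Section 7.1] find it much slower than the predefined expressions. The gap leads to the following question.

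> *Does every well-conditioned matrix constraint have a short matrix formula for some retraction, or at least for some constraint dissolving mapping, waiting to be found?*

### 1.3 Existing impossibility results

The closest result we know is due to Wang and Lim [16]. They prove by differential Galois theory that the Riemannian logarithm on the Stiefel manifold is, in general, not a Liouvillian function. Our question differs in two ways. First, a retraction or a dissolving mapping can be chosen from an infinite-dimensional family, and every choice must be excluded. Second, (3) is rational for each fixed $N$, so no transcendence argument can apply to it.

For linear matrix equations, the Bartels–Stewart algorithm [4] handles two terms, and no analogue is known for three general terms; see the survey [14]. Languages built from whole-matrix operations have been studied in database theory [5].

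Our proof borrows two ideas. One is to bound communication through the geometry of a function of two groups of variables. It goes back to Abelson [1], and was developed by Luo and Tsitsiklis [12], who treat matrix inversion, and by Grigoriev [9]. The other is to detect the absence of a formula through analytic continuation, as in Khovanskii's topological Galois theory [11].

### 1.4 Contributions

We answer the question negatively for the *matrix programs* of Definition 1.

- **A manifold with none of the formulas.** On an explicit compact and uniformly well-conditioned manifold, there are points at which every constraint dissolving mapping, retraction, vector transport, Riemannian gradient and exact multiplier estimate needs $\Omega(N^2)$ read-outs (Theorem 2). The metric is arbitrary.
- **Optimality of the generic mapping.** Under Assumption 1, the mapping (3) takes $O(N^2)$ non-scalar steps (Proposition 3). By Theorem 2, this order cannot be improved in the worst case.
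- **A provable advantage of dissolving.** On a second manifold, a dissolving mapping costs seven products. The Riemannian gradient for the Euclidean metric, all second-order retractions and (3) itself need $\Omega(N^2)$ read-outs at certain points (Theorem 3).
- **Two further consequences.** The lower bound holds for a three-term linear matrix equation. If constraints may contain Frobenius norms, it is undecidable whether they can be dissolved with boundedly many read-outs (Corollaries 1 and 2).

These results concern exact formulas. They are not lower bounds on floating-point operations, and they do not exclude iterative approximation or formulas that break down at some feasible points. Remarks 1 and 2 describe the scope in more detail.

### 1.5 Organization

Section 2 defines the model. Section 3 shows that a program with few read-outs cannot produce certain poles. Section 4 derives the lower bounds from this fact, and Section 5 concludes.

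## 2 Notations, definitions, and constants

### 2.1 Notations

The norm $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Transposes and the pairing $\langle A,B\rangle=\operatorname{tr}(AB^\top)$ extend to complex matrices without conjugation. The Sylvester operator is $\mathcal S_{L,R}(Y)=LY+YR$. Its eigenvalues are the sums of an eigenvalue of $L$ and an eigenvalue of $R$. Functions of operators are defined by the Cauchy integral [10].

Divide $\{1,\dots,N\}$ into the first $\lfloor N/2\rfloor$ indices, called *upper*, and the remaining *lower* indices. In a matrix made of $N\times N$ blocks, do this within each block. The matrix $Y$ is *split* if every entry with one upper and one lower index is zero. It then consists of an upper part $Y^+$ and a lower part $Y^-$.

We use three standard facts about complex analytic sets [8].

- One additional equation lowers the dimension of a nonempty germ by at most one.
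- The local fiber dimension of a holomorphic map is upper semicontinuous.
- A proper analytic subset of a connected complex manifold is nowhere dense and has a connected complement.

### 2.2 Definitions

A holomorphic function on a disc $D$ is *admissible* if there is a closed discrete set $\Sigma\subset\mathbb C$ such that the function continues analytically along every path in $\mathbb C\setminus\Sigma$ starting in $D\setminus\Sigma$. Functions meromorphic on $\mathbb C$, algebraic functions, logarithms and inverse trigonometric functions are admissible.

**Definition 1.** A *matrix program* at a given reference input is a finite sequence of steps. Each step creates a *register*, which is a complex scalar or a matrix made of $N\times N$ blocks. The inputs are registers. The permitted steps are as follows.

- **(P1)** Form a fixed diagonal matrix, or a sum, product, scalar multiple or transpose of registers. Multiply a register entrywise by another register or by any fixed matrix. Assemble or extract blocks.
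- **(P2)** Form $\varphi(\mathcal S_{L,R})(Y)$ from registers $L,R,Y$. Here $\varphi$ is admissible on each of finitely many disjoint discs that cover the spectrum of $\mathcal S_{L,R}$ at the reference input.
- **(P3)** For a register with simple eigenvalues at the reference input, form a matrix of eigenvectors, each with a chosen nonzero entry scaled to one. The program does not control the order of the columns and must be able to proceed from any order.
- **(P4)** Form a scalar constant, add or multiply scalars, or apply an admissible function to a scalar.
- **(P5)** Form the scalar $\det Y$, or the scalar $\langle C,Y\rangle$ for any fixed matrix $C$. Such a step is called a *read-out*.

A program defines a holomorphic mapping near its reference input. It *computes* a given mapping if the two agree near the reference input on the domain of the latter. The program may depend on $N$ and on the reference input.

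**Remark 1.** Step (P2) includes Sylvester solves. With $R=0$ and $Y=I$, it gives inverses, square roots, exponentials, logarithms and spectral projectors, hence also polar factors and truncated singular value decompositions. Entrywise masks and inverses give unpivoted LU, Cholesky and thin QR factorizations. None of these needs a read-out. Thus (2), the polar, QR and Cayley retractions, and the Stiefel exponential [7] are all programs without read-outs. A trace, a Frobenius norm or a single entry costs one read-out.

In particular, a formula made of a bounded number of these operations has a bounded number of read-outs. Multiplication by an arbitrary fixed matrix, such as a permutation, is not permitted, and our proof depends on this restriction.

An *extended program* has no steps (P3), but it may form any fixed split matrix.

**Lemma 1.** *At a split reference input, every program can be replaced by an extended program with the same read-outs. An extended program sends split inputs to split matrix registers.*

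*Proof.* Steps (P1) preserve split matrices. So do steps (P2), because for split $L,R$ the operator $\mathcal S_{L,R}$ acts separately on $Y^+$ and $Y^-$.

In (P3), each eigenvector at the reference input is therefore supported on the upper or on the lower indices. Take an order in which the $j$-th eigenvector lies on the same side as the index $j$. Let $\Pi$ be its spectral projector and $r$ the index of its normalized entry, and choose $s$ with $\Pi_{rs}\ne0$ at the reference input. Its contribution to the eigenvector matrix is

$$\Pi e_se_j^\top\big(e_je_r^\top\,\Pi\, e_se_j^\top+I-e_je_j^\top\big)^{-1}.$$

The indices $j,r,s$ lie on the same side, so the fixed matrices in this expression are split. ∎

### 2.3 Constants

We assume $N\ge8$ and set

$$m:=\lfloor N/8\rfloor,\qquad k_N:=\tfrac12m^2-2 .$$

For $N\times N$ matrices $X_1,X_2$, define the operators

$$\mathcal K_X(Y):=X_1YX_1^\top+X_2YX_2^\top,\qquad \mathcal L_X:=I-\tfrac14\mathcal K_X,$$

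and write $\mathcal K_X^*$ and $\mathcal L_X^*$ for their adjoints under $\langle\cdot,\cdot\rangle$.

When $X_1,X_2$ are split, put $a=(X_1^+,X_2^+)$ and $b=(X_1^-,X_2^-)$. Then $\mathcal K_X$ acts separately on the four quadrants of $Y$. On the upper right quadrant, it acts by

$$K(a,b):=X_1^+\otimes X_1^-+X_2^+\otimes X_2^- .$$

## 3 Theoretical properties of matrix programs

On split inputs, the upper and lower parts of a computation interact only through read-outs. We show that this restricts the complex hypersurfaces along which the computation, or any of its derivatives, can become singular.

### 3.1 The width of a hypersurface

**Definition 2.** Let $P(a,b)$ be a nonzero polynomial in two groups of complex variables, and let $z=(a,b)$ be a zero of $P$. A *rectangle* at $z$ is a product $S\times T$ of germs of analytic sets at $a$ and at $b$. The *width* $w_P(z)$ is the least value of $\operatorname{codim}S+\operatorname{codim}T$ over all rectangles at $z$ on which $P$ vanishes.

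The width depends only on the zero set of $P$ near $z$. We will twice use the following observation.

> (∗) If a holomorphic function $g$, not identically zero on any open set, vanishes on a smooth hypersurface, then its zero set coincides with that hypersurface near some point.

To see this, take a local equation $y=0$ of the hypersurface. Write $g=y^eg_1$ with $g_1\not\equiv0$ on $\{y=0\}$, and choose a point of $\{y=0\}$ where $g_1\ne0$.

**Lemma 2.**

1. *For each $r$, the set $\{z:w_P(z)>r\}$ is open in the zero set of $P$.*
2. *Restricting $P$ to a product of affine subspaces on which it is not identically zero does not increase the width.*
3. *Every zero of $1-\langle A,B\rangle$, where $A,B\in\mathbb C^{m\times m}$, has width at least $m^2$.*

*Proof.* (1) Write $P(a,b)=u(a)^\top v(b)$ with polynomial maps $u,v$ into some $\mathbb C^q$. For every subspace $U\subset\mathbb C^q$, the polynomial $P$ vanishes on $u^{-1}(U)\times v^{-1}(U^\perp)$. Every rectangle on which $P$ vanishes lies in such a product, as one sees by taking $U=\operatorname{span}u(S)$.

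Suppose that $z_i\to z$ and $w_P(z_i)\le r$, and choose subspaces $U_i$ that witness these bounds. Along a subsequence, $U_i\to U$ in a Grassmannian. Apply upper semicontinuity of fiber dimension to the projections of $\{(a,U):u(a)\in U\}$ and $\{(b,U):v(b)\in U^\perp\}$ onto that Grassmannian. This gives $w_P(z)\le r$.

(2) Intersect a rectangle with the two subspaces. The codimensions of the intersections within the subspaces are at most the original codimensions.

(3) For $A,A'\in S$ and $B,B'\in T$ we have $\langle A-A',B-B'\rangle=0$. The affine hulls of $S$ and $T$ therefore have orthogonal direction spaces, and $\dim S+\dim T\le m^2$. ∎

### 3.2 Programs cannot produce poles of large width

Consider an extended program whose inputs are $X_1$, $X_2$ and a list $H$ of further matrices. At the reference input, let $X_1,X_2$ be split and let $H=0$. We keep $X_1,X_2$ split, but we allow $H$ to be arbitrary.

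Expand every register as a Taylor series in the entries of $H$. The entries of the coefficients are holomorphic germs in $(a,b)$. The $\mathbb C$-algebra that they generate is the *coefficient algebra* $\mathcal R$ of the program. It contains all polynomials in $(a,b)$.

**Theorem 1.** *If the program has $k$ read-outs and the polynomial $P\ne0$ has a zero of width greater than $2k+4$, then $P$ has no inverse in $\mathcal R$.*

*Proof.* We continue the whole program analytically to a zero of $P$. Fix a ball $\mathbb B$ about the reference value of $(a,b)$ on which the program is defined for $H=0$.

By induction on the steps, we construct a connected complex manifold $\Omega$, a local biholomorphism $\pi$ from $\Omega$ to the $(a,b)$-space, and a nonempty open set $O\subset\Omega$ with $\pi(O)\subset\mathbb B$. We use $\pi$ as local coordinates. After $j$ read-outs, the following properties hold.

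- **(i)** Every Taylor coefficient of every existing register, pulled back to $O$, extends holomorphically to $\Omega$. We call the constant coefficient the *value* of the register. Matrix values are split, by Lemma 1 and the identity theorem.
- **(ii)** The set $\Delta\subset\Omega$ of points lying over zeros of $P$ of width greater than $2k+4$ is nonempty.
- **(iii)** At every point of $\Omega$ there is a rectangle $S\times T$, with both codimensions at most $j$, on which all scalar values are constant, all upper parts of values depend only on $a$, and all lower parts depend only on $b$.

Initially $\Omega$ is the whole space and $O=\mathbb B$.

*Discarding a hypersurface.* Call a holomorphic function on $\Omega$ *one-sided* if it is locally a holomorphic function of the scalar values and the upper parts of the matrix values, or of the scalar values and the lower parts. Let $g\not\equiv0$ be a sum of at most four one-sided functions. We claim that $g$ does not vanish on any nonempty open subset of $\Delta$.

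Suppose that it does. By Lemma 2(1), that subset is open in the hypersurface $\{P=0\}$, so it contains a smooth piece. By (∗), there is a point $\omega\in\Delta$ near which $\{g=0\}=\{P=0\}$. Take the rectangle at $\omega$ given by (iii). On it, each summand of $g$ depends only on $a$ or only on $b$. One more equation per summand therefore gives a rectangle at $\omega$ on which all the summands are constant. On this rectangle $g=0$, and hence $P=0$. Its total codimension is at most $2k+4$, which contradicts $\omega\in\Delta$. This proves the claim.

Now take a closed subset of $\Omega$ that is locally the zero set of such a function $g$. Its complement is connected and meets both $\Delta$ and $O$. We may replace $\Omega$ by the universal cover of the complement, and $O$ by a small open set lying over $O$. This preserves (i)–(iii). We call this operation *discarding* the subset.

*Polynomial steps.* Steps (P1), fixed split matrices and scalar arithmetic preserve (i)–(iii) without any change to $\Omega$.

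*Read-outs.* The new value is the sum or the product of a polynomial in $Y^+$ and a polynomial in $Y^-$. Add one equation to $S$ to make the first polynomial constant, and one equation to $T$ to make the second constant. This gives (iii) with $j+1$ in place of $j$. Properties (i) and (ii) are immediate.

*Steps (P2).* Let $Y$ be one of the four values $L^\pm,R^\pm$, and let $\nu$ be the largest number of distinct eigenvalues that it has on $\Omega$. Consider the one-sided function

$$\det\big(\operatorname{tr}Y^{r+s}\big)_{r,s=0}^{\nu-1}.$$

It vanishes where $Y$ has fewer than $\nu$ distinct eigenvalues. Elsewhere it equals $\prod_r n_r\prod_{r<s}(\lambda_r-\lambda_s)^2\ne0$, where the $\lambda_r$ are the distinct eigenvalues and the $n_r$ are their multiplicities. Discard its zero set, for each of the four values.

The distinct eigenvalues are now holomorphic functions on the simply connected manifold $\Omega$. They are one-sided, since locally each is the mean of a cluster of eigenvalues, and such a mean is holomorphic in $Y$.

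Let $z_1,\dots,z_t$ be the distinct functions among the sums of an eigenvalue of $L$ and an eigenvalue of $R$. Each difference $z_i-z_{i'}$ is a sum of four one-sided functions, so we can discard its zero set. Shrink $O$ so that each $z_i(O)$ lies in one of the discs of the step. Let $\varphi_i$ be the admissible function on that disc and $\Sigma_i$ its exceptional set. For each nonconstant $z_i$, discard $z_i^{-1}(\Sigma_i)$. This is allowed because that set is locally empty or of the form $\{z_i=\text{const}\}$.

By the monodromy theorem, $\varphi_i$ continues along $z_i$, starting from $O$, to a germ $\varphi_{i,\omega}$ at $z_i(\omega)$ for every $\omega\in\Omega$. If $z_i$ is constant, we keep the original germ. The numbers $z_i(\omega)$ are distinct, so we can surround them by small disjoint circles $\Gamma_i$. The mapping

$$(L,R,Y)\mapsto\frac1{2\pi\mathrm i}\sum_i\oint_{\Gamma_i}\varphi_{i,\omega}(z)\,(z-\mathcal S_{L,R})^{-1}(Y)\,dz \tag{4}$$

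is holomorphic near the values at $\omega$, in all matrix directions, split or not. The same circles and functions serve at nearby points of $\Omega$.

Substituting the Taylor series of the three arguments into (4) therefore yields a series whose coefficients are holomorphic on $\Omega$. On $O$ it agrees with the series of the new register, which proves (i). The upper part of its value is (4) applied to the upper parts, and the same holds for the lower part. This proves (iii). Property (ii) was preserved by each discarding.

An admissible function of a scalar is treated in the same way, with $z_1$ equal to the value of that scalar. The induction is complete.

Finally, suppose that $PQ=1$ with $Q\in\mathcal R$. This identity holds on $\mathbb B$, hence on $O$. By (i), $Q$ extends to $\Omega$, and the identity holds there too. This contradicts (ii). ∎

### 3.3 Three-term operators have poles of large width

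**Lemma 3.** *Each of the polynomials $\det(I-\frac14K)$ and $\det(I+KK^\top)$ in $(a,b)$ has a zero of width at least $m^2$.*

*Proof.* Let $Q$ be the $m\times m$ shift, with $Qe_j=e_{j+1}$ and $Qe_m=0$. For $A\in\mathbb C^{m\times m}$, put

$$C_1(A)=\begin{pmatrix}Q&0\\0&Q^\top\end{pmatrix},\qquad C_2(A)=\begin{pmatrix}0&e_1e_1^\top\\A&0\end{pmatrix}.$$

Given $A$ and $B$, let $G=\sum_{j=0}^{m-1}(Q^\top)^jAB^\top Q^j$. Then $G=Q^\top GQ+AB^\top$ and $G_{11}=\langle A,B\rangle$. Since $QQ^\top=I-e_1e_1^\top$, we obtain

$$\sum_{l=1}^2C_l(A)\begin{pmatrix}I&0\\0&G\end{pmatrix}C_l(B)^\top=\begin{pmatrix}I+(\langle A,B\rangle-1)e_1e_1^\top&0\\0&G\end{pmatrix}.$$

Hence $\sum_lC_l(A)\otimes C_l(B)$ has the eigenvalue $1$ whenever $\langle A,B\rangle=1$.

Choose a complex $4m\times4m$ matrix $V$ with $V^\top V=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Then the matrices

$$\tilde C_l(A)=V\big(C_l(A)\oplus C_l(A)^\top\big)V^{-1}$$

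are symmetric. Restrict $(a,b)$ to the affine subspaces

$$X_l^+=\tilde C_l(A)\oplus0,\qquad X_l^-=\mu\,\tilde C_l(B)\oplus0,$$

with $\mu=4$ for the first polynomial and $\mu=\mathrm i$ for the second. On these subspaces $K=K^\top$, and $K$ has the eigenvalue $\mu$ whenever $\langle A,B\rangle=1$. In both cases the restricted polynomial therefore vanishes on the smooth quadric $\langle A,B\rangle=1$.

The restriction is not identically zero. Indeed, all sufficiently long products of $C_1(0)$ and $C_2(0)$ vanish, so $K$ is nilpotent when $A=0$. By (∗), the zero set of the restriction coincides with the quadric near some point. Parts (3) and (2) of Lemma 2 complete the proof. ∎

**Proposition 1.** *Let $\mathcal F_X$ be one of $\mathcal L_X$, $\mathcal L_X^*$ and $I+\mathcal K_X\mathcal K_X^*$, and consider a program as in Section 3.2. Suppose that, for every real symmetric $E$, the equation $\mathcal F_X(G)=E$ has a solution $G$ with entries in $\mathcal R$. Then the program has at least $k_N$ read-outs.*

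*Proof.* On the upper right quadrant, $\mathcal F_X$ acts by a matrix $F(a,b)$ equal to $I-\frac14K$, its transpose, or $I+KK^\top$. That quadrant of $E$ is arbitrary, so $F^{-1}$ has entries in $\mathcal R$. Hence $\det F$ is invertible in $\mathcal R$. Theorem 1 and Lemma 3 give $2k+4\ge m^2$. ∎

By the identity theorem, it suffices to verify $\mathcal F_X(G)=E$ for real $(a,b)$ near a real reference point.

## 4 Lower bounds on matrix manifolds

### 4.1 A manifold with none of the formulas

Let $X\in\mathbb R^{4N\times N}$ have square blocks $X_1,\dots,X_4$, and let $W\in\mathbb R^{N\times N}$. Define

$$\mathcal M_N:=\Big\{(X,W):\ X^\top X=I,\quad W=\tfrac14\big(X_1WX_1^\top+X_2WX_2^\top\big)+X_3X_3^\top\Big\}.$$

Thus $c(X,W)=(X^\top X-I,\ \mathcal L_X(W)-X_3X_3^\top)$. The second constraint is a generalized Lyapunov equation, of the kind that defines the Gramian of a bilinear control system.

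**Proposition 2.** *The set $\mathcal M_N$ is a compact manifold diffeomorphic to the Stiefel manifold of $4N\times N$ matrices. At each of its points, LICQ holds and the singular values of $J_c$ lie in $[1/4,4]$.*

*Proof.* If $X^\top X=I$, then $\mathcal K_X$ has operator norm at most $2$ for both the Frobenius and the spectral norm. Hence $\mathcal L_X$ has norm at most $3/2$, and its inverse has norm at most $2$. So $W$ is a smooth function of $X$, and $\|W\|_2\le2$. The derivative of $c$ is

$$Dc[\dot X,\dot W]=\big(X^\top\dot X+\dot X^\top X,\ \ \mathcal L_X(\dot W)-\mathcal B(\dot X)\big), \tag{5}$$

where

$$\mathcal B(\dot X)=\tfrac14\sum_{l=1}^2\big(\dot X_lWX_l^\top+X_lW\dot X_l^\top\big)+\dot X_3X_3^\top+X_3\dot X_3^\top .$$

We have $\|\mathcal B(\dot X)\|\le\|\dot X_1\|+\|\dot X_2\|+2\|\dot X_3\|\le\sqrt6\,\|\dot X\|$. The squared operator norm of $Dc$ is therefore at most $4+\frac94+6<16$. A right inverse sends $(E,F)$ to $\dot X=\frac12XE$ and $\dot W=\mathcal L_X^{-1}(F+\mathcal B(\dot X))$. Its squared norm is at most $\frac14+4+6<16$. ∎

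A point $Z\in\mathcal M_N$ is a *test point* if $X_1$ and $X_2$ are split, $X_3=W=0$, and $X_4$ is symmetric positive definite. The simplest one has $X_4=I$ and all other blocks zero.

**Theorem 2.** *Let $Z^0$ be a test point. Take $Z^0$ as the reference value of each argument that is a point, and $0$ as the reference value of each argument that is a vector. Then every matrix program that computes one of the following objects on $\mathcal M_N$ has at least $k_N$ read-outs:*

1. *a constraint dissolving mapping;*
2. *a retraction $\operatorname{Ret}(Z,\eta)$;*
3. *a vector transport of $\zeta$ along $\eta$, even if the endpoint $\operatorname{Ret}(Z,\eta)$ is supplied as a further input;*
4. *for any Riemannian metric, the mapping $G(Z,\zeta)$ that converts a Euclidean gradient $\zeta$ into the Riemannian gradient;*
5. *an exact multiplier estimate, that is, a mapping with $\lambda(Z,J_c(Z)\mu)=\mu$ for all $Z\in\mathcal M_N$ and all $\mu$.*

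Part 3 covers every linear projection onto the tangent spaces, and part 5 covers the multiplier in Fletcher's penalty function.

*Proof.* By Lemma 1, we may work with extended programs. The test points $Z$ near $Z^0$ are computed from $X_1,X_2$ without read-outs, because $X_4=(I-X_1^\top X_1-X_2^\top X_2)^{1/2}$.

Let $\xi(H)$ be the vector with $\dot X_3=H$ and all other blocks zero. By (5), it is tangent at every test point. In each case we run the given program once, on arguments formed from $Z$ and $H$, and verify the hypothesis of Proposition 1.

*Parts 1 and 2.* Let $\gamma(H)$ be $\mathcal A(Z+\xi(H))$ or $\operatorname{Ret}(Z,\xi(H))$. In both cases,

$$\gamma(H)=Z+\xi(H)+O(\|H\|^2),\qquad c(\gamma(H))=O(\|H\|^3). \tag{6}$$

For a retraction, this follows from the definition. For $\mathcal A$, the first condition in (1) shows that $D\mathcal A(Z)$ fixes tangent vectors. Both conditions together give $\|c(\mathcal A(Y))\|=O(\operatorname{dist}(Y,\mathcal M_N)^2)$. Since $\operatorname{dist}(Z+\xi(H),\mathcal M_N)=O(\|H\|^2)$, we obtain (6).

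Let $W_2(H)$ be the quadratic Taylor term of the $W$-block of $\gamma(H)$. Comparing quadratic terms in the second constraint gives

$$\mathcal L_X(W_2(H))=HH^\top .$$

The matrices $HH^\top$ span the symmetric matrices, so Proposition 1 applies.

*Part 3.* Transport $\xi(H_2)$ along $\xi(H_1)$. The endpoint is $Z+\xi(H_1)+O(\|H_1\|^2)$. The result is tangent there, is linear in $H_2$, and equals $\xi(H_2)$ when $H_1=0$. Let $W_{11}(H_1,H_2)$ be the bilinear Taylor term of its $W$-block. By (5),

$$\mathcal L_X(W_{11}(H_1,H_2))=H_2H_1^\top+H_1H_2^\top .$$

Supplying the program with $Z+\xi(H_1)$ in place of the true endpoint does not change this bilinear term. Its coefficients therefore lie in the coefficient algebra of the resulting program. Now take $H_1=I$ and $H_2=\frac12E$.

*Part 4.* The linear mapping $G(Z^0,\cdot)$ is injective on the tangent space. By Lemma 1, it sends split vectors to split vectors, so it is a bijection of the space of split tangent vectors. We can thus choose a small split $\zeta^0$ with $G(Z^0,\zeta^0)=\xi(\varepsilon I)$ for some $\varepsilon>0$.

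Then $\eta:=G(\cdot,\zeta^0)$ is a tangent vector field computed by an extended program, and its $X_3$-block $\eta_3$ is invertible at $Z^0$. Evaluate $\eta$ at $Z+\xi(H)$, and append a step that inverts $\eta_3$. The entries of $\eta_3(Z)^{-1}$ now lie in $\mathcal R$.

Let $W_1(H)$ be the linear Taylor term of the $W$-block of $\eta(Z+\xi(H))$. Applying (5) at a feasible point $Z+\xi(H)+O(\|H\|^2)$ gives

$$\mathcal L_X(W_1(H))=\eta_3(Z)H^\top+H\eta_3(Z)^\top .$$

Now take $H=\frac12E\,\eta_3(Z)^{-\top}$.

*Part 5.* At a test point $\mathcal B=0$, so $J_c(Z)(0,\Lambda)=(0,\mathcal L_X^*\Lambda)$. The second component of $\lambda(Z,(0,H))$ is therefore $(\mathcal L_X^*)^{-1}H$, and Proposition 1 applies. ∎

The order $N^2$ in part 1 is attained by the generic mapping.

**Proposition 3.** *Under Assumption 1, the mapping (3) is computed at every feasible point by a program with $O(N^2)$ steps other than (P4), read-outs included.*

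*Proof.* The operator $M=J_c^\top J_c+\sigma\|c\|^2I$ has order $O(N^2)$ and is invertible near $\mathcal M$. Read out all entries of $Z$, and compute the characteristic polynomial of $M$ by scalar steps. By the Cayley–Hamilton theorem, Horner's rule gives $M^{-1}c$ after $O(N^2)$ applications of $M$. Since $c$ is a fixed list of matrix polynomials, each application takes $O(1)$ steps (P1). ∎

**Remark 2.** Both exactness and the choice of the point matter in Theorem 2. A truncated Neumann series approximates $\mathcal L_X^{-1}$ to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ products. Where $X_3$ and $X_4$ are invertible, one can restore feasibility by changing only these two blocks, using square roots and polar factors. The theorem shows that no short formula, of this or any other kind in our model, remains valid at the test points. A retraction or a dissolving mapping on $\mathcal M_N$ has to be defined at those points.

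### 4.2 Dissolving can be cheaper than the Euclidean geometry

Put $q(X)=\mathcal K_X(X_3)+X_3X_3^\top$, and consider the compact manifold

$$\mathcal N_N:=\{(X,W):\ X^\top X=I,\ \ W=q(X)\}.$$

It satisfies Assumption 1 and contains the test points. We give it the Euclidean metric, as in [17]. A retraction is *second-order* if the initial acceleration of $t\mapsto\operatorname{Ret}(Z,t\eta)$ is always normal to the manifold. The exponential mapping is an example.

**Theorem 3.** *The manifold $\mathcal N_N$ has a constraint dissolving mapping that uses seven matrix products and no read-outs. At every test point, each of the following needs at least $k_N$ read-outs: the conversion of Euclidean gradients into Riemannian gradients, the mapping (3), and any second-order retraction.*

*Proof.* With $\hat X$ from (2), let $\mathcal A(X,W)=(\hat X,q(\hat X))$. This takes two products for $\hat X$ and five for $q$. It fixes $\mathcal N_N$, and $c\circ\mathcal A=(\hat X^\top\hat X-I,0)$ vanishes to second order there. So (1) holds.

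At a test point, the derivative of the second constraint is

$$\ell(\dot X,\dot W)=\dot W-\mathcal K_X(\dot X_3).$$

The gradients of the first constraint have zero $X_3$- and $W$-blocks. Hence a normal vector with $W$-block $\Lambda$ has $X_3$-block $-\mathcal K_X^*\Lambda$. Since $\ell$ vanishes on tangent vectors, the $W$-block $\Lambda$ of the normal component of any vector $\zeta$ satisfies

$$(I+\mathcal K_X\mathcal K_X^*)\Lambda=\ell(\zeta). \tag{7}$$

Take $\zeta=(0,H)$, so that $\ell(\zeta)=H$. Its tangential component is the Riemannian gradient associated with $\zeta$. It is also the linear Taylor term of $\mathcal A_c(Z+\zeta)$. In either case the coefficients of $\Lambda$ lie in $\mathcal R$, and Proposition 1 applies.

For a second-order retraction, use the tangent vector with $\dot X_3=H$, $\dot W=\mathcal K_X(H)$ and all other blocks zero. Differentiating $W=q(X)$ twice shows that the initial acceleration $\zeta$ satisfies $\ell(\zeta)=2HH^\top$. The acceleration is normal, so its $W$-block solves (7) with this right-hand side. Proposition 1 applies again. ∎

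On $\mathcal N_N$, then, the gap between a hand-made mapping and the generic mapping (3) cannot be closed by a better matrix program for (3). The restriction to second-order retractions is needed, because the polar retraction of the Stiefel manifold lifts to $\mathcal N_N$.

### 4.3 Linear matrix equations and automatic derivation

Call a list of steps a *uniform formula* if it does not depend on $N$ and uses only identity matrices, sums, products, scalar multiples, transposes, block operations, steps (P2) and (P4), and normalized traces $\operatorname{tr}(Y)/N$. It is *defined* at an input if all relevant spectra and scalars lie in the prescribed discs.

**Corollary 1.** *Consider the three-term equation*

$$W-\tfrac14X_1WX_1^\top-\tfrac14X_2WX_2^\top=E.$$

*At any split reference input $(X_1,X_2,E)$, a program that solves it has at least $k_N$ read-outs. No uniform formula that is defined at some input, split or not, solves the equation at every input of every size where it is defined.*

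*Proof.* For the first statement, add $H$ to the reference value of $E$. The linear Taylor term of the output is $\mathcal L_X^{-1}H$, so Proposition 1 applies.

If a uniform formula is defined at one input, then it is defined at the direct sum of $2s$ copies of that input, because spectra and normalized traces do not change. This direct sum is split. For large $s$, the first statement gives a contradiction. ∎

One might still hope that a package could recognize the constraints that do have a short dissolving mapping. We rule this out using a theorem of Slofstra [15]: it is undecidable whether a linear system game has a perfect finite-dimensional quantum strategy. By [6], such a strategy exists exactly when certain equations of the forms $U_i^2=I$, $U_iU_j=U_jU_i$ and $\prod U_i=\pm I$ have a solution in Hermitian matrices of some size. Passing to real matrices of twice the size, it is undecidable whether a finite list $r(U)$ of integer polynomials in matrices and their transposes has a real zero of some size.

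**Corollary 2.** *Consider constraints built from matrix polynomials with rational coefficients and squared Frobenius norms, and promised to satisfy LICQ for every $N$. It is undecidable whether they have constraint dissolving mappings that are computed, at all feasible points and for all $N$, with a bounded number of read-outs.*

*Proof.* Given $r$, impose on $(X,W,U,Y)$ the constraints

$$X^\top X=I,\qquad\mathcal L_X(W)=X_3X_3^\top+\|r(U)\|^2\,Y .$$

LICQ holds because $\mathcal L_X$ is invertible. If $r$ has no zero of any size, then

$$\mathcal A(X,W,U,Y)=\Big(\hat X,\ W,\ U,\ \|r(U)\|^{-2}\big(\mathcal L_{\hat X}(W)-\hat X_3\hat X_3^\top\big)\Big)$$

satisfies (1) and takes a bounded number of steps.

If $r$ has a zero, let $U^0$ be the direct sum of an even number of copies of it. Then $U^0$ is split. For a test point $Z$, the proof of part 1 of Theorem 2 applies at $(Z,U^0,0)$, because the additional term $\|r(U)\|^2Y$ is $O(\|H\|^3)$ along $\gamma$. Hence at least $k_N$ read-outs are needed for infinitely many $N$. ∎

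## 5 Conclusion

Among exact matrix programs, the difficulty of finding formulas for a new manifold can be intrinsic. A compact, uniformly well-conditioned matrix manifold may have no short formula, valid at all of its points, for any retraction, vector transport, Riemannian gradient or constraint dissolving mapping. In that case the number of non-scalar steps of the generic mapping (3) can be of optimal order. On other manifolds, dissolving the constraints is provably cheaper than computing with the Euclidean metric.

Two questions remain open. We do not know whether the number of steps must still grow with $N$ when multiplication by arbitrary fixed matrices is permitted. We also do not know whether some manifold has a short dissolving mapping but no short retraction, even of first order.

## References

1. H. Abelson, Lower bounds on information transfer in distributed computations. *J. ACM* 27 (1980).
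2. P.-A. Absil, R. Mahony, R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.
3. P.-A. Absil, J. Malick, Projection-like retractions on matrix manifolds. *SIAM J. Optim.* 22 (2012).
4. R. H. Bartels, G. W. Stewart, Solution of the matrix equation $AX+XB=C$. *Commun. ACM* 15 (1972).
5. R. Brijder, F. Geerts, J. Van den Bussche, T. Weerwag, On the expressive power of query languages for matrices. *ACM Trans. Database Syst.* 44 (2019).
6. R. Cleve, R. Mittal, Characterization of binary constraint system games. *Proc. ICALP*, 2014.
7. A. Edelman, T. A. Arias, S. T. Smith, The geometry of algorithms with orthogonality constraints. *SIAM J. Matrix Anal. Appl.* 20 (1998).
8. G. Fischer, *Complex Analytic Geometry*. Lecture Notes in Mathematics 538, Springer, 1976.
9. D. Grigoriev, Probabilistic communication complexity over the reals. arXiv:0710.2732.
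10. N. J. Higham, *Functions of Matrices: Theory and Computation*. SIAM, 2008.
11. A. Khovanskii, *Topological Galois Theory*. Springer, 2014.
12. Z.-Q. Luo, J. N. Tsitsiklis, On the communication complexity of distributed algebraic computation. *J. ACM* 40 (1993).
13. D. Nguyen, Operator-valued formulas for Riemannian gradient and Hessian and families of tractable metrics. arXiv:2009.10159.
14. V. Simoncini, Computational methods for linear matrix equations. *SIAM Rev.* 58 (2016).
15. W. Slofstra, The set of quantum correlations is not closed. *Forum Math. Pi* 7 (2019).
16. R. T. Wang, L.-H. Lim, No closed-form formula for Stiefel geodesics. arXiv:2610.37568.
17. N. Xiao, X. Hu, X. Liu, K.-C. Toh, CDOpt: A Python package for a class of Riemannian optimization. arXiv:2212.02698.
18. N. Xiao, X. Liu, K.-C. Toh, Dissolving constraints for Riemannian optimization. arXiv:2203.10319.
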